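\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Incremental POD Algorithm for Monotone Parabolic Problems with a Nearly Optimal Number of Full-Order Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental algorithms find the proper orthogonal decomposition (POD) of a simulation without storing the snapshots, but every snapshot must still be computed. We show that this can be avoided for backward Euler discretizations of parabolic problems whose operator is strongly monotone and Lipschitz, with arbitrary dependence on time. We give a randomized algorithm that makes one forward sweep and returns an approximate POD in the energy inner product, with a probabilistic two-sided error bound. Let $\cH(\varepsilon)$ be the Gaussian rate-distortion function of the exact POD singular values. In exact arithmetic and with a suitable tolerance, the root mean square error is $O(\varepsilon)$ and the expected number of full-order linear solves is $O(1+\cH(\varepsilon))$ times the logarithm of a condition number, however many time steps are taken. For every sequence of singular values, we also construct a problem with nearly these singular values on which any method that builds its output from full-order solves needs $\cH(3\varepsilon)/5$ solves to reach error $\varepsilon$. For operators with polynomial structure, the remaining work is nearly linear in the sum of the numbers of unknowns and time steps, and polynomial in the size of the computed basis.
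\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a small basis from the snapshots of a simulation of a partial differential equation (PDE). The basis is used to compress the simulation and to build reduced order models; see, e.g., \cite{KV01}. Often a few dozen modes describe many thousands of snapshots, each of which costs a solve of the full-order system.

Brand's incremental singular value decomposition (SVD) \cite{Brand02} and its version for weighted inner products \cite{FSZS18} remove the need to store the snapshots. Fareed and Singler \cite{FS18} analyzed the truncations in this algorithm and added an error bound that is updated along with the SVD. Our starting point is a feature of their algorithm. For a new snapshot, it computes the coefficients in the current basis and the distance $p$ to the span of the basis. If $p$ is below a tolerance, nothing else about the snapshot is used. The solve that produced the snapshot has then delivered only a few numbers. We therefore ask how many full-order solves are really needed to obtain the POD of a simulation, together with an error bound.

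Many methods aim to save such solves. Adaptive reduced models advance in a small space and consult the full model occasionally \cite{Ryckelynck05,RV10,PW15,HMBHD26}. In \cite{HMBHD26} the space is updated by the incremental SVD, and the calls to the full model dominate the cost. We know of no bound on the number of these calls in terms of the singular values of the exact snapshots. Greedy space-time methods converge for linear parabolic problems \cite{BEEN17}, but that analysis does not estimate the ranks they produce. Quasi-optimal ranks are known for iterations combined with thresholding or recompression \cite{BS17,BF23,BDS25}. These methods refine the solution repeatedly, and their intermediate ranks depend on a low-rank structure of the operator. The POD-greedy method \cite{Haasdonk13} requires complete full-order trajectories. Methods based on the Laplace transform need few solves, but they rely on a linear time-invariant operator \cite{LLPS05,Laplace27}.

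In this paper, we answer the question, up to a logarithmic factor, for backward Euler discretizations of strongly monotone Lipschitz problems. The operator may be nonlinear and may change arbitrarily from one step to the next. The answer is the entropy $\cH(\varepsilon)$ of the exact POD singular values in the energy inner product (Definition~\ref{def:H}). If $k$ modes approximate the snapshot matrix $U$ to within $\varepsilon\le\|U\|$, then $\cH(\sqrt2\,\varepsilon)\le k\log(\|U\|/\varepsilon)$. In Section~\ref{sec:alg} we give a randomized algorithm that makes one forward sweep and never computes an exact snapshot. In Section~\ref{sec:analysis} we prove that, with a suitable tolerance, it has root mean square error $O(\varepsilon)$ and uses
\[
  O\big((1+\cH(\varepsilon))(1+\log\kappa)\big)
\]
linear solves in expectation. Here $\kappa$ is the condition number of the stiffness matrix relative to the mass matrix. The constants depend only on the ratio of the Lipschitz and monotonicity constants, and difference quotients of the data play no role. A suitable tolerance can be found by restarting. For operators with polynomial structure we also bound the total work, which can be far below the number of entries of $U$. In Section~\ref{sec:lower} we prove a corresponding lower bound, without the factor $1+\log\kappa$, for all methods that build their output from full-order solves. In Section~\ref{sec:FHN} we treat operators that satisfy only a G{\aa}rding inequality, including the FitzHugh--Nagumo system of \cite{FS18}; there the error constant grows with the final time.

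Several ingredients are known. We use Zarantonello's contraction \cite{Zarantonello60} and the alternating direction implicit (ADI) method \cite{PR55}. Recovering a parabolic solution at a selected time from a few filtered right-hand sides is an idea of \cite{LLPS05}, and estimating errors by random dual solves is an idea of \cite{SZP19}. Sampling columns according to their squared residuals goes back to \cite{DRVW06}; an online version is given in \cite{BLVZ19} and applied to PDE data in \cite{LBD24}. Determinant potentials are standard in online sampling \cite{CMP16}. These sampling results concern a given stream of exact data. In our setting the stream contains the earlier errors of the algorithm, amplified by the dynamics, and the algorithm might spend its solves resolving these errors. The main work is to show that this costs only a constant factor.

\section{Background and Algorithm}
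\label{sec:alg}

We first describe the problem and the measure of its complexity, and then construct the algorithm.

Let $M,K\in\R^{m\times m}$ be symmetric positive definite. In a finite element method, $M$ is the mass matrix and $K$ is the Gram matrix of the energy inner product. We assume that bounds $\lambda_-M\preceq K\preceq\lambda_+M$ with $\lambda_->0$ are known, and we set $\kappa=\lambda_+/\lambda_-$. Let $\R^m_K$ be $\R^m$ with the inner product $(x,y)_K=y^TKx$. The adjoint of $X:\R^s\to\R^m_K$ is $X^*=X^TK$. For such matrices we use the Hilbert--Schmidt norm $\|X\|^2=\sum_n\|x_n\|_K^2$, where $x_n$ is the $n$th column, and the corresponding inner product $\langle\cdot,\cdot\rangle$. This norm dominates the operator norm. The Euclidean norm is denoted by $|\cdot|$.

Given $z_0\in\R^m$ and time steps $\tau_n>0$, the snapshots are defined by
\begin{equation}\label{eq:BE}
  M\,\frac{z_n-z_{n-1}}{\tau_n}+f_n(z_n)=0,\qquad n=1,\dots,s.
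\end{equation}
We assume that there are known constants $0<\alpha\le\beta$ such that, for all $n$, $x$, and $y$,
\begin{equation}\label{eq:mono}
  (f_n(x)-f_n(y))^T(x-y)\ge\alpha\|x-y\|_K^2,\qquad
  \|f_n(x)-f_n(y)\|_{K^{-1}}\le\beta\|x-y\|_K .
\end{equation}
Then \eqref{eq:BE} has a unique solution \cite{Zarantonello60}. Source terms are included in $f_n$, and no relation between $f_n$ and $f_{n+1}$ is assumed. For example, \eqref{eq:mono} holds with mesh independent constants for conforming discretizations of $z_t-\nabla\cdot a(t,x,\nabla z)=g$ with homogeneous Dirichlet conditions, if $a$ is uniformly strongly monotone and Lipschitz in its last argument.

As in \cite{FS18}, the data matrix $U:\R^s\to\R^m_K$ has the scaled columns $u_n=\sqrt{\tau_n}\,z_n$. Its positive singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the POD singular values, and its left singular vectors are the POD modes.

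\begin{definition}\label{def:H}
The \emph{entropy} of a finite positive sequence $\sigma$ at accuracy $\varepsilon>0$ is
\[
  \cH_\sigma(\varepsilon)=\min\Big\{\sum_j\log\frac{\sigma_j}{\delta_j}\;:\;0<\delta_j\le\sigma_j,\ \ \sum_j\delta_j^2\le\varepsilon^2\Big\}.
\]
We write $\cH(\varepsilon)$ when $\sigma$ is the sequence of positive singular values of $U$.
\end{definition}

This is the rate-distortion function of a Gaussian vector with variances $\sigma_j^2$ \cite[Chapter~10]{CT06}. Suppose $\sum_{j>k}\sigma_j^2\le\varepsilon^2\le\|U\|^2$. Taking $\delta_j=\sigma_j\varepsilon/\|U\|$ for $j\le k$ and $\delta_j=\sigma_j$ for $j>k$ gives
\begin{equation}\label{eq:Hrank}
  \cH(\sqrt2\,\varepsilon)\le k\log(\|U\|/\varepsilon).
\end{equation}
If $\sigma_j\le j^{-a}$ with $a>1/2$, the choice $\delta_j=\min\{\sigma_j,k^{-a}\}$ shows that the entropy at an accuracy of order $k^{1/2-a}$ is at most $ak$. For algebraic decay, the logarithm in \eqref{eq:Hrank} is therefore absent.

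\medskip
\textbf{A preconditioned residual.} In the scaled variables, \eqref{eq:BE} reads $M\partial U+F(U)=0$, where
\[
  (\partial X)_n=\frac{x_n}{\tau_n}-\frac{x_{n-1}}{\sqrt{\tau_n\tau_{n-1}}},\qquad
  F(X)_n=\sqrt{\tau_n}\,f_n\big(x_n/\sqrt{\tau_n}\big).
\]
For $n=1$ the term with $x_0$ is omitted, and $Mz_0/\sqrt{\tau_1}$ is subtracted from $F(X)_1$. Each column of $F$ satisfies \eqref{eq:mono}. Set
\[
  \nu=\beta^2/\alpha,\qquad \chi=\alpha^2/(4\beta^2)\le1/4 .
\]
Let the shifts $\mu_1,\dots,\mu_J$ be the numbers $2\cdot4^i\nu\lambda_-$, $0\le i\le\lfloor\log_4\kappa\rfloor$, each repeated $\lceil\log_3(2/\chi)\rceil$ times. Thus $J=O(1+\log\kappa)$ for fixed $\beta/\alpha$. Define
\[
  T_j=2\mu_j(\nu K+\mu_jM)^{-1},\qquad B_j=(I-T_1M)\cdots(I-T_{j-1}M)\,T_j .
\]
A \emph{solve} in our algorithm is one multiplication by some $T_j$. For $X\in\R^{m\times s}$, let
\begin{equation}\label{eq:filters}
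  D_1=-M\partial X-F(X),\qquad Y_j=(\partial+\mu_j)^{-1}D_j,\qquad D_{j+1}=D_j-2\mu_jY_j,
\end{equation}
and define the preconditioned residual
\[
  \cR(X)=\sum_{j=1}^JB_jY_j .
\]
Clearly $\cR(U)=0$. The \emph{filter values} $y_{j,n}$, which are the $n$th columns of the $Y_j$, are linear combinations of the $y_{j,n-1}$ and the $n$th column of $D_1$. They are updated without any solve. In particular, the $n$th column of $\cR(X)$ depends only on $x_1,\dots,x_n$. We prove the following result in the Appendix.

\begin{proposition}\label{prop:contr}
The matrices $B_j$ are symmetric. If \eqref{eq:mono} holds, then for all $X$ and $X'$,
\begin{equation}\label{eq:contr}
  \|X-X'+\cR(X)-\cR(X')\|\le(1-\chi)\|X-X'\| .
\end{equation}
The same inequality holds for the first $n$ columns, for each $n\le s$.
\end{proposition}

Squaring \eqref{eq:contr}, and using the triangle inequality in it, we obtain
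\begin{gather}
  \|\cR(X)-\cR(X')\|^2+\chi\|X-X'\|^2\le2\langle\cR(X)-\cR(X'),X'-X\rangle,\label{eq:sector}\\
  \chi\|X-X'\|\le\|\cR(X)-\cR(X')\|\le2\|X-X'\|.\label{eq:twosided}
\end{gather}

We use the residual in two ways. For a vector $g$, the \emph{test vectors} $B_1g,\dots,B_Jg$ cost $J$ solves in total, because $B_jg=T_j(g-M\sum_{i<j}B_ig)$. Once they are known, the numbers
\begin{equation}\label{eq:functional}
  g^T\cR(X)_n=\sum_{j=1}^J(B_jg)^Ty_{j,n}
\end{equation}
are available at every step with no further solves. The column $\cR(X)_n$ itself also costs $J$ solves:
\begin{equation}\label{eq:horner}
  r=0;\qquad r\leftarrow r+T_j(y_{j,n}-Mr)\quad\text{for } j=J,\dots,1 .
\end{equation}

\medskip
\textbf{The algorithm.} Suppose $\tilde u_1,\dots,\tilde u_{n-1}$ have been computed, and let $r_n(x)$ be the last column of $\cR([\,\tilde u_1\cdots\tilde u_{n-1}\ x\,])$. By Proposition~\ref{prop:contr}, $x\mapsto x+r_n(x)$ is a contraction on $\R^m_K$ with constant $1-\chi$. Hence \eqref{eq:sector} and \eqref{eq:twosided} also hold with $r_n$ in place of $\cR$.

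A \emph{probe} is a Gaussian vector $g$ with mean zero and covariance $K$, so that $g^Th$ has variance $\|h\|_K^2$. For a finite element matrix it can be drawn element by element. We choose a tolerance $\tol>0$ and an integer $b\ge1$, and set
\[
  \theta=\tol^2,\qquad \eta=\frac{\chi\,\tol}{9\sqrt s}.
\]
We start with an empty basis $V$, zero filter values, and $e=0$. We draw probes $g_1,\dots,g_4$ and $\hat g_1,\dots,\hat g_b$ and compute their test vectors. Then we apply Algorithm~\ref{alg} for $n=1,\dots,s$. All random draws are independent.

\begin{algorithm}[t]
\caption{One time step of the incremental POD without snapshots}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V$ with $V^*V=I$, filter values, probes, test vectors, $\tol$, $e$
\STATE $a=0$
\WHILE{$|V^*r_n(Va)|>\eta$}
\STATE $a=a+V^*r_n(Va)$
\ENDWHILE
\STATE with $r=r_n(Va)$, evaluate $d=V^*r$ and $p^2=\frac14\sum_{i=1}^4(g_i^Tr-g_i^TVd)^2$
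\STATE draw an exponential random variable $\xi$ with mean $1$
\IF{$p^2>\xi\,\tol^2$}
\STATE form $r$ by \eqref{eq:horner}, and set $h=r-Vd$, $v=h/\|h\|_K$, $V=[\,V\ v\,]$
\STATE redraw $g_1,\dots,g_4$, and compute the test vectors of $Kv,g_1,\dots,g_4$
\STATE go to line 1
\ENDIF
\STATE record $a$, which represents $\tilde u_n=Va$, and keep the corresponding filter values
\STATE $e^2=e^2+\dfrac{4}{\chi^2b}\sum_{i=1}^b(\hat g_i^Tr)^2$
\end{algorithmic}
\end{algorithm}

Some comments are in order.
\begin{itemize}
\item Lines 2, 3, 5, and 13 use \eqref{eq:functional}. Solves occur only in lines 8 and 9, and $6J$ of them are needed for each new basis vector.
\item The iteration in lines 2--4 is a contraction, and it reduces $|V^*r_n(Va)|$ by the factor $1-\chi$ each time.
\item The number $p$ estimates the distance from $r$ to the range of $V$, and it takes the place of $p$ in \cite{FS18}. It vanishes if $V$ has $m$ columns, so the algorithm terminates.
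\item The output $\tilde U=[\,\tilde u_1\cdots\tilde u_s\,]$ is the final $V$ times a small coefficient matrix. A standard SVD of that matrix gives the exact SVD of $\tilde U:\R^s\to\R^m_K$.
\item For general $f_n$, each step still evaluates $f_n$ and takes inner products in $\R^m$. Section~\ref{sec:work} removes this cost for polynomial operators.
\end{itemize}

\section{Error Analysis}
\label{sec:analysis}

We now bound the error and the number of solves. Throughout this section we assume \eqref{eq:mono} and exact arithmetic. The problem is fixed, and expectations refer to the random draws of the algorithm.

We call one execution of lines 1--7 a \emph{trial}. It is \emph{rejected} if the basis is enlarged, and \emph{accepted} otherwise. Every trial has a vector $h=(I-VV^*)r$, whether or not this vector is formed. Let $N$ be the number of rejections, which is the final size of the basis. We write $h_n$ and $Q_n=I-VV^*$ for the quantities of the accepted trial at step $n$, and we set $Q_0=I$. Finally, let
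\[
  E=U-\tilde U,\qquad R=\cR(\tilde U),\qquad \Phi=\sum_j\log(1+\sigma_j^2/\theta).
\]
Since $Q_n\tilde u_n=0$, we have $\|Q_nu_n\|_K\le\|u_n-\tilde u_n\|_K$.

We study single trials in Section~\ref{sec:trials} and the whole sweep in Section~\ref{sec:bounds}.

\subsection{Individual Trials}
\label{sec:trials}

The \emph{history} of a trial is the list of outcomes, accepted or rejected, of the earlier trials. It does not include the probes. The history determines $V$, $a$, and $h$. An \emph{epoch} is a maximal sequence of trials with the same basis, so there are $N+1$ epochs.

\begin{lemma}\label{lem:prob}
Let $\pi$ be the probability that a trial is rejected, given its history. Let $\omega$ be the sum of $\|h\|_K^2$ over the earlier trials of the same epoch. Then
\begin{equation}\label{eq:odds}
  (1-\pi)\,\frac{\|h\|_K^2}{\theta+\omega/2}\le\pi\le\frac{\|h\|_K^2}{\theta}.
\end{equation}
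Let $\Omega$ be the sum of $\|h\|_K^2$ over all accepted trials of an epoch. Given the history at the start of the epoch, $\Pr(\Omega>x)\le(1+x/(2\theta))^{-2}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Fix the history at the start of the epoch. It determines the vectors $h^{(1)},h^{(2)},\dots$ that occur if all remaining trials are accepted, and it is independent of the four new probes. Let $\Gamma_i=\sum_{l\le i}h^{(l)}(h^{(l)})^*$. Given the probes, a trial is accepted with probability $\exp(-p^2/\theta)$. A Gaussian integral shows that the first $i$ trials are all accepted with probability
\begin{equation}\label{eq:survive}
  \Big[\EE\exp\Big(-\frac1{4\theta}\sum_{l\le i}(g_1^Th^{(l)})^2\Big)\Big]^4=\det\Big(I+\frac{\Gamma_i}{2\theta}\Big)^{-2}.
\end{equation}
Dividing consecutive values, we find for the $i$th trial that
\[
  1-\pi=(1+t)^{-2},\qquad t=\big((2\theta I+\Gamma_{i-1})^{-1}h,h\big)_K .
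\]
Hence $2t(1-\pi)\le\pi\le2t$. Since $0\preceq\Gamma_{i-1}\preceq\omega I$, this gives \eqref{eq:odds}.

The event $\Omega>x$ requires all trials to be accepted up to and including the first $i$ with $\tr\Gamma_i>x$. The last claim follows from \eqref{eq:survive}, because $\det(I+\Gamma)\ge1+\tr\Gamma$ for $\Gamma\succeq0$.
\end{proof}

We measure progress with a potential built from the exact data. The algorithm has no access to it. For an orthogonal projector $Q$ on $\R^m_K$, define
\[
  \Phi(Q)=\log\det(I+\theta^{-1}U^*QU),\qquad \Pi_Q=QU(\theta I+U^*QU)^{-1}U^*Q .
\]
Then $0\le\Phi(Q)\le\Phi(I)=\Phi$ and $0\preceq\Pi_Q\preceq I$.

\begin{lemma}\label{lem:pot}
Let $Q'\preceq Q$ be orthogonal projectors, and let $h$ lie in the range of $Q$.
\begin{enumerate}
\item[(a)] If $h\ne0$ and $v=h/\|h\|_K$, then $\Phi(Q)-\Phi(Q-vv^*)\ge(\Pi_Qv,v)_K$.
\item[(b)] For $y\in\R^s$, we have $(h,Uy)_K\le(\Pi_Qh,h)_K^{1/2}\,\big(\theta|y|^2+\|QUy\|_K^2\big)^{1/2}$.
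\item[(c)] For each $n$, we have $\log(1+\|Qu_n\|_K^2/\theta)\le\Phi(Q)-\Phi(Q')+\|Q'u_n\|_K^2/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=\theta I+U^*QU$ and $W'=\theta I+U^*Q'U$. In (a), the matrix $W$ decreases by $(U^*v)(U^*v)^T$. Its determinant is therefore multiplied by $1-(\Pi_Qv,v)_K$, and the claim follows from $-\log(1-t)\ge t$.

Part (b) is the Cauchy--Schwarz inequality $y^Tc\le(c^TW^{-1}c)^{1/2}(y^TWy)^{1/2}$ with $c=U^*h$.

For (c), all eigenvalues of $(W')^{-1}W$ are at least one, so the largest is at most their product. Thus $W_{nn}/W'_{nn}\le\det W/\det W'$. Now take logarithms and use $\log(1+t)\le t$.
\end{proof}

\subsection{Bounds on the Error and the Number of Solves}
\label{sec:bounds}

By Lemma~\ref{lem:pot}(a), a residual $h$ is a useful basis vector when $(\Pi_Qh,h)_K$ is comparable to $\|h\|_K^2$. A single residual need not have this property, since it may be caused entirely by earlier errors. The next result shows that a large total error forces the residuals to be useful on average. Define
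\[
  G=\sum_{n=1}^s(\Pi_{Q_n}h_n,h_n)_K .
\]

\begin{proposition}\label{prop:error}
Every run of the algorithm satisfies $\|E\|^2\le16\chi^{-2}\big(G+\theta(1+\Phi)\big)$.
\end{proposition}

\begin{proof}
Since $\cR(U)=0$, inequality \eqref{eq:sector} gives $\|R\|^2+\chi\|E\|^2\le2\langle R,E\rangle$. The $n$th column of $R$ differs from $h_n$ by a vector of norm at most $\eta$, and $(h_n,\tilde u_n)_K=0$. Also, $2\sqrt s\,\eta\|E\|\le\frac\chi2\|E\|^2+\frac2\chi s\eta^2$ and $\frac2\chi s\eta^2\le\theta$. Therefore
\begin{equation}\label{eq:energy}
  \|R\|^2+\frac\chi2\|E\|^2\le2\sum_n(h_n,u_n)_K+\theta .
\end{equation}

Let $y_n$ be the $n$th column of the orthogonal projector in $\R^s$ onto the right singular vectors of $U$ with $\sigma_j^2>\theta$. Write $u_n=Uy_n+u_n'$, and set $\Delta_n^2=\theta|y_n|^2+\|u_n'\|_K^2$. Since $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$,
\[
  \Delta^2:=\sum_n\Delta_n^2=\sum_j\min\{\theta,\sigma_j^2\}\le2\theta\Phi .
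\]
The triangle inequality gives $(\theta|y_n|^2+\|Q_nUy_n\|_K^2)^{1/2}\le\|Q_nu_n\|_K+\Delta_n$. By Lemma~\ref{lem:pot}(b) and $\Pi_{Q_n}\preceq I$,
\[
  (h_n,u_n)_K\le(\Pi_{Q_n}h_n,h_n)_K^{1/2}\,\|Q_nu_n\|_K+2\|h_n\|_K\Delta_n .
\]
We sum over $n$ and use $\sum_n\|h_n\|_K^2\le\|R\|^2$ to obtain
\[
  2\sum_n(h_n,u_n)_K\le2\sqrt G\,\|E\|+4\|R\|\Delta\le\frac\chi4\|E\|^2+\frac4\chi G+\|R\|^2+4\Delta^2 .
\]
Together with \eqref{eq:energy}, this yields $\frac\chi4\|E\|^2\le\frac4\chi G+8\theta\Phi+\theta$. The result follows since $\chi\le1/4$.
\end{proof}

Next, we show that few useful residuals are accepted.

\begin{proposition}\label{prop:G}
For every $L\ge1$, we have $\EE G\le L\theta\Phi+2\theta(\EE N+1)/L$.
\end{proposition}

\begin{proof}
Call a trial \emph{early} if $\omega\le2(L-1)\theta$, in the notation of Lemma~\ref{lem:prob}. This property is determined by the history. Trials with $h=0$ contribute nothing to $G$. For an early trial with $h\ne0$, let $Q=I-VV^*$ and $v=h/\|h\|_K$. Then \eqref{eq:odds} gives
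\[
  (1-\pi)(\Pi_Qh,h)_K\le L\theta\,\pi\,(\Pi_Qv,v)_K .
\]
The left side is the conditional expectation of the contribution of the trial to $G$. By Lemma~\ref{lem:pot}(a), the right side is at most $L\theta$ times the conditional expectation of the decrease of the potential. There are at most $s+m$ trials, and the total decrease is at most $\Phi$. Hence the early trials contribute at most $L\theta\Phi$ to $\EE G$.

The other accepted trials of one epoch contribute at most $\max\{0,\Omega-2(L-1)\theta\}$. Given the history at the start of the epoch, the expectation of this quantity is at most
\[
  \int_{2(L-1)\theta}^\infty\Big(1+\frac{x}{2\theta}\Big)^{-2}dx=\frac{2\theta}{L}.
\]
Summing over the epochs, each weighted by the probability that it is reached, completes the proof.
\end{proof}

It remains to count the rejections. Several of them can occur in one time step, because the data may jump.

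\begin{proposition}\label{prop:N}
We have $\EE N\le1+64\chi^{-1}\Phi+640\chi^{-3}\,\EE\|E\|^2/\theta$.
\end{proposition}

\begin{proof}
Fix the history at the start of step $n$. Let $w_n$ be the unique zero of $r_n$, and let $\zeta_n=\|Q_{n-1}w_n\|_K$. Consider a trial of this step, with $Q=I-VV^*$ and $\zeta=\|Qw_n\|_K$. We apply \eqref{eq:sector} for $r_n$ to the points $Va$ and $w_n$. Arguing as for \eqref{eq:energy}, and using $\zeta\le\|w_n-Va\|_K$, we find
\begin{equation}\label{eq:local}
  \|h\|_K^2+\frac\chi2\zeta^2\le2(h,Qw_n)_K+\frac{2\eta^2}{\chi}.
\end{equation}
Call the trial \emph{large} if $\zeta^2\ge8\eta^2/\chi^2$, and \emph{small} otherwise. Since $\zeta$ does not increase during the step, the large trials come first.

For a small trial, \eqref{eq:local} gives $\|h\|_K^2\le4\zeta^2+4\eta^2/\chi\le36\eta^2/\chi^2\le\theta/(2s)$. By \eqref{eq:odds}, the expected number of rejected small trials in this step is at most $\sum_{i\ge1}(2s)^{-i}\le1/s$.

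For a large trial, \eqref{eq:local} gives $\|h\|_K^2+\frac\chi4\zeta^2\le2(h,Qw_n)_K$. Thus $\|h\|_K\le2\zeta$ and $(h,Qw_n)_K^2\ge\frac\chi4\zeta^2\|h\|_K^2$. A rejection therefore multiplies $\zeta^2$ by at most $1-\chi/4$. Number the trials of the step by $i=0,1,\dots$, and set $t_i=4(1-\chi/4)^i\zeta_n^2/\theta$. If trial $i$ is reached and is large, it is rejected with probability at most
\[
  \min\{1,t_i\}\le\frac{2t_i}{1+t_i}\le\frac8\chi\big(\log(1+t_i)-\log(1+t_{i+1})\big).
\]
We sum over $i$ and $n$, and use $\log(1+4t)\le4\log(1+t)$. This gives
\begin{equation}\label{eq:Ncount}
  \EE N\le1+\frac{32}{\chi}\,\EE\sum_n\log(1+\zeta_n^2/\theta).
\end{equation}

Now $\zeta_n\le\|Q_{n-1}u_n\|_K+\|w_n-u_n\|_K$. The inequality $\log(1+(x+y)^2)\le2\log(1+x^2)+2y^2$ and Lemma~\ref{lem:pot}(c) yield
\[
  \log(1+\zeta_n^2/\theta)\le2\big(\Phi(Q_{n-1})-\Phi(Q_n)\big)+\frac2\theta\big(\|Q_nu_n\|_K^2+\|w_n-u_n\|_K^2\big).
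\]
By \eqref{eq:twosided}, $\|w_n-\tilde u_n\|_K\le\chi^{-1}\|r_n(\tilde u_n)\|_K$ and $\|R\|\le2\|E\|$. Hence
\[
  \sum_n\|w_n-u_n\|_K^2\le(\chi^{-1}\|R\|+\|E\|)^2\le9\chi^{-2}\|E\|^2 .
\]
The sum in \eqref{eq:Ncount} is therefore at most $2\Phi+20\chi^{-2}\|E\|^2/\theta$.
\end{proof}

The three propositions bound the error by the number of rejections, and the number of rejections by the error. The free parameter $L$ lets us close this loop.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mono} and exact arithmetic. Let $\tol>0$, and let $\Phi=\sum_j\log(1+\sigma_j^2/\tol^2)$, where the $\sigma_j$ are the singular values of the exact data matrix $U:\R^s\to\R^m_K$. One sweep of Algorithm~\ref{alg} uses $(6N+4+b)J$ solves, and
\[
  \EE N\le C_0(1+\Phi),\qquad \EE\|U-\tilde U\|^2\le C_0\,\tol^2\,(1+\Phi).
\]
The constant $C_0$ depends only on $\beta/\alpha$, and it does so polynomially. Furthermore, with probability at least $1-2\exp(-b/4)$, the computed bound $e$ satisfies
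\begin{equation}\label{eq:cert}
  \|U-\tilde U\|\le e\le8\chi^{-1}\|U-\tilde U\| .
\end{equation}
\end{theorem}

\begin{proof}
The initialization uses $(4+b)J$ solves, and each rejection uses $6J$. Let $x=\EE\|E\|^2/\theta$, which is finite because there are finitely many histories, and let $\Psi=1+\Phi$. Propositions~\ref{prop:error}--\ref{prop:N} give
\[
  x\le\frac{16}{\chi^2}\Big((L+1)\Psi+\frac2L\Big(\frac{64}{\chi}\Psi+\frac{640}{\chi^3}\,x\Big)\Big).
\]
For $L=40960\chi^{-5}$, the coefficient of $x$ on the right is $1/2$. Thus $x=O(\chi^{-7}\Psi)$, and Proposition~\ref{prop:N} gives $\EE N=O(\chi^{-10}\Psi)$, with absolute implied constants.

The probes $\hat g_i$ do not influence $\tilde U$, so we may fix $\tilde U$. If $R=0$, then $E=0$ and $e=0$. Otherwise, the SVD of $R$ shows that $Z=\chi^2e^2/(4\|R\|^2)$ is a convex combination of averages of $b$ independent squared standard normal variables. By convexity, $\EE\exp(tZ)\le(1-2t/b)^{-b/2}$ for $t<b/2$. Markov's inequality with $t=3b/8$ and $t=-3b/2$ shows that each of the events $Z>4$ and $Z<1/4$ has probability at most $\exp(-b/4)$. Outside these events $\|R\|\le\chi e\le4\|R\|$, and \eqref{eq:cert} follows from \eqref{eq:twosided}.
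\end{proof}

We have made no attempt to optimize $C_0$, and the value given by the proof is large. We next express the result in terms of a target accuracy.

\begin{corollary}\label{cor:entropy}
Under the assumptions of Theorem~\ref{thm:main}, let $\varepsilon>0$ and $\rho\ge1+\cH(\varepsilon)$. If $\tol=\varepsilon/\sqrt\rho$, then
\[
  \EE N\le3C_0\rho,\qquad \EE\|U-\tilde U\|^2\le3C_0\varepsilon^2 .
\]
\end{corollary}

\begin{proof}
Let $(\delta_j)$ attain the minimum in Definition~\ref{def:H}. Since $1+\sigma_j^2/\theta\le(\sigma_j/\delta_j)^2(1+\delta_j^2/\theta)$, we have $1+\Phi\le1+2\cH(\varepsilon)+\varepsilon^2/\theta\le3\rho$.
\end{proof}

If several sweeps are allowed, no knowledge of the singular values is needed.

\begin{corollary}\label{cor:restart}
Under the assumptions of Theorem~\ref{thm:main}, let $\varepsilon>0$ and $0<\delta\le1/8$, and set $C_1=8\chi^{-1}\sqrt{48C_0}$. For $i=0,1,\dots$, run independent sweeps with $\tol=2^{-i/2}\varepsilon$ and $b=\lceil4\log(2^{i+2}/\delta)\rceil$. Abandon sweep $i$ when $N$ exceeds $48C_02^i$, and stop at the first completed sweep with $e\le C_1\varepsilon$. Then $\|U-\tilde U\|\le C_1\varepsilon$ with probability at least $1-\delta$, and the expected total number of solves is
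\[
  O\big((1+\cH(\varepsilon))(1+\log\kappa)\log(1/\delta)\big),
\]
with a constant depending only on $\beta/\alpha$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:cert} fails in sweep $i$ with probability at most $2^{-i-1}\delta$, which proves the first claim. If $2^i\ge1+\cH(\varepsilon)$, then Corollary~\ref{cor:entropy} and Markov's inequality show that sweep $i$ fails to stop the procedure with probability at most $3/16$. Sweep $i$ uses $O(2^iJ\log(1/\delta))$ solves. The second claim follows by summing two geometric series.
\end{proof}

These bounds carry over to the POD. Let $\tilde\sigma_j$ be the singular values of $\tilde U$, and let $\tilde U_k$ be its truncated SVD of rank $k$. Mirsky's inequality \cite{Mirsky60} and the optimality of the truncated SVD give
\[
  \sum_j(\sigma_j-\tilde\sigma_j)^2\le\|E\|^2,\qquad
  \|U-\tilde U_k\|\le\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}+2\|E\|\quad\text{for every }k .
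\]
When \eqref{eq:cert} holds, $e$ also bounds the operator norm error, so it can be inserted into the singular vector bounds of \cite{FS18}. For the POD in the mass inner product, the corresponding error bound is $\lambda_-^{-1/2}e$.

\begin{remark}
Several simulations with the same $M$, $K$, $\alpha$, and $\beta$ can be run one after another with a common basis. The operator $\partial$ is then block diagonal, and the proofs do not change. The number of solves for the whole family is governed by the singular values of the combined data matrix.
\end{remark}

\begin{remark}
Suppose $V$ is fixed and the equations $V^*r_n(Va)=0$ are solved exactly. With $Q=I-VV^*$, inequality \eqref{eq:sector} gives $\|R\|^2+\chi\|E\|^2\le2\langle R,QU\rangle$, and so $\|E\|^2\le\chi^{-1}\|QU\|^2$. This reduced model is thus quasi-optimal for every basis. The corresponding estimates for Galerkin models involve difference quotients or a stability constant of the $L^2$ projection \cite{KV01,TV16}.
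\end{remark}

\subsection{Total Work for Polynomial Operators}
\label{sec:work}

We say the problem has \emph{polynomial structure of degree $q\ge1$} if
\begin{equation}\label{eq:poly}
  f_n(x)=\sum_{l=1}^{l_0}\vartheta_l(n,\|x\|_K)\,P_l(x,\dots,x),
\end{equation}
where each $P_l$ is a multilinear map into $\R^m$ with at most $q$ arguments. A map with no arguments is a fixed vector. The scalar functions $\vartheta_l$ are arbitrary. We assume that evaluating $\vartheta_l$ costs $O(1)$ operations. We also assume that evaluating $P_l$, multiplying by $M$ or $K$, and drawing a probe each cost $O(m)$ operations.

\begin{theorem}\label{thm:work}
Assume \eqref{eq:mono} and polynomial structure of degree $q$. Let $\Lambda=1+\log s+\log(1+\|U\|/\tol)$. Apart from the solves, one sweep and the SVD of $\tilde U$ can be carried out in
\[
  O\Big(J(N+b)(N+1)^q\,\big(m+(s+N)\Lambda\big)\Big)
\]
operations, where a dense SVD is charged its usual cubic cost. The implied constant depends only on $\beta/\alpha$, $q$, and $l_0$.
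\end{theorem}

\begin{proof}
Let $v_i$ be the columns of $V$. We maintain a dictionary consisting of $Mz_0$, the vectors $Mv_i$, and all vectors $P_l(v_{i_1},v_{i_2},\dots)$. Its final size is $N_q=O((N+1)^q)$. Since $\|Va\|_K=|a|$, the current column of $D_1$ in \eqref{eq:filters} is a combination of dictionary vectors whose coefficients cost $O(N_q)$ operations. We represent the filter values by their coefficients in the dictionary.

The sweep uses $O(J(N+b))$ test vectors in total. Their inner products with the dictionary cost $O(J(N+b)N_qm)$ operations. At each rejection, expanding the filter values, forming $h$, and computing $g_i^TV$ cost $O(JN_qm)$ operations.

All other work involves only coefficients. One pass through lines 2--3, 5, or 13 costs $O(J(N+b)N_q)$ operations, and there are $s+N$ trials. From \eqref{eq:energy} we get $\frac\chi2\|E\|^2\le\|U\|^2+\theta$. From \eqref{eq:twosided}, applied to the first $n$ columns, we get $\|r_n(0)\|_K\le2(\|E\|+\|U\|)$. Hence each loop in lines 2--4 ends after $O(\Lambda)$ passes. The final SVD costs $O(N^2(m+s+N))$ operations.
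\end{proof}

Suppose, for instance, that a solve costs $O(m)$ operations and that $\sigma_j\le C\exp(-cj^a)$ for fixed $C,c,a>0$. Then \eqref{eq:Hrank}, Corollary~\ref{cor:entropy}, and Markov's inequality show that, with probability at least $3/4$, the work for error $O(\varepsilon)$ is at most $m+s$ times a polynomial in $\log s$, $\log\kappa$, and $\log(1/\varepsilon)$. The matrix $U$ has $ms$ entries.

\section{A Lower Bound}
\label{sec:lower}

We now show that the entropy cannot be replaced by a smaller function of the singular values. We allow more powerful solves than our algorithm uses, including exact implicit steps of any length.

\begin{definition}\label{def:model}
A \emph{solver-based method} for \eqref{eq:BE} makes a sequence of calls, each of which returns one vector. Let $\mathcal Y$ be the span of $z_0$ and the vectors returned so far. A call returns the solution $y$ of
\[
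  (K+\mu M)y=g\qquad\text{or}\qquad \mu My+f_n(y)=g .
\]
Here $\mu\ge0$ and $n$ are arbitrary, and $g$ is any linear combination of vectors $Mx$, $Kx$, and $f_l(x)$ with $x\in\mathcal Y$ and $1\le l\le s$. The columns of the output $\tilde U$ must lie in the final space $\mathcal Y$. All choices may use complete knowledge of the problem, and the work of making them is not counted.
\end{definition}

Ordinary time stepping followed by an incremental POD is a method of this type. So is a scheme that alternates between full-order steps and a reduced model built from their results. Algorithm~\ref{alg} is also of this type, since the probes and test vectors only determine decisions and scalar coefficients.

\begin{theorem}\label{thm:lower}
Let $\bar\sigma_1\ge\dots\ge\bar\sigma_k>0$ and $0<\delta\le\varepsilon$. There is a problem \eqref{eq:BE} with $M=K=I$, $z_0=0$, and affine maps $f_n$ satisfying \eqref{eq:mono} with $\alpha=1/2$ and $\beta=3/2$, which has the following properties.
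\begin{enumerate}
\item[(a)] $\|U-\bar U\|\le\delta$ for a matrix $\bar U$ whose positive singular values are $\bar\sigma_1,\dots,\bar\sigma_k$.
\item[(b)] Every run of a solver-based method with $\|U-\tilde U\|\le\varepsilon$ makes at least $\frac15\cH_{\bar\sigma}(2\varepsilon)\ge\frac15\cH(3\varepsilon)$ calls.
\end{enumerate}
\end{theorem}

The proof uses a shift operator, as in the classical lower bounds for iterative methods \cite{NY83}. We split the shift between even and odd time steps, so that an exact implicit step makes little progress.

\begin{proof}
\emph{Step 1: the problem.} We first work in the space of square summable sequences of blocks in $\R^k$, indexed by $0,1,2,\dots$. Let $S$ be the forward block shift. Write $S=S_0+S_1$, where $S_0$ shifts the even blocks and annihilates the odd blocks. Then $S_0^2=S_1^2=0$. Let $\mathcal B$ be the subspace of vectors supported in block $0$.

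We use a constant step $\tau\le1$ and $k$ consecutive phases, each of duration $t_0$, where $t_0$ is a multiple of $\tau$. In phase $j$, let
\[
  f_n(x)=A_nx-c_j,\qquad A_n=I-\tfrac12S_{n\bmod2},
\]
where $c_j$ is a multiple of the $j$th coordinate vector of $\mathcal B$. Then \eqref{eq:mono} holds with the stated constants. The vectors $y_j=(I-S/4)^{-1}c_j$ are mutually orthogonal and satisfy $S^Ty_j=y_j/4$. We scale $c_j$ so that $t_0|y_j|^2=\bar\sigma_j^2$. Let $U^0$ be the matrix whose columns in phase $j$ all equal $\sqrt\tau\,y_j$.

\emph{Step 2: the snapshots.} Let $\varrho=\bar\sigma_1/\sqrt{t_0}$, so that $|c_j|\le|y_j|\le\varrho$. Testing \eqref{eq:BE} with $z_n$ gives $(1+\tau/2)|z_n|\le|z_{n-1}|+\tau\varrho$, and so $|z_n|\le2\varrho$. For a fixed phase $j$, put
\[
  a_j=\tfrac14(S_0-S_1)y_j,\qquad x_n=z_n-y_j-\tfrac\tau2(-1)^na_j .
\]
Since $c_j-A_ny_j=(-1)^na_j$, we have during this phase
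\[
  \frac{x_n-x_{n-1}}\tau+A_nx_n=-\frac\tau2(-1)^nA_na_j .
\]
Thus $(1+\tau/2)|x_n|\le|x_{n-1}|+\tau^2\varrho/2$. At the start of the phase $|x_n|\le4\varrho$. After $i$ steps of the phase we therefore have $|z_n-y_j|\le4\varrho(1+\tau/2)^{-i}+2\tau\varrho$. It follows that
\[
  \|U-U^0\|^2\le k\bar\sigma_1^2\,(32/t_0+8\tau^2).
\]
We choose $\tau$ small and $t_0$ large, so that $\|U-U^0\|\le\delta/4$.

To obtain a finite problem, we keep only the first $\ell$ blocks. The system is block lower triangular, so the new snapshots are the truncations of the old ones. For large $\ell$ we still have $\|U-U^0\|\le\delta/2$. Truncating the $y_j$ and rescaling them to their original lengths turns $U^0$ into a matrix $\bar U$ as in (a), again for large $\ell$. We also require $\ell\ge\cH_{\bar\sigma}(2\varepsilon)$.

\emph{Step 3: the reachable subspaces.} Consider a run with $N'$ calls. We may assume $2N'\le\ell$, since otherwise $N'\ge\frac15\cH_{\bar\sigma}(2\varepsilon)$ already holds. Because $S_0^2=S_1^2=0$, each call returns a linear combination of $g'$ and $S_ig'$ for some $i\in\{0,1\}$, where $g'$ is $g$ or $g+c_j$. By induction, the first $l$ calls involve only the blocks $0,\dots,2l-1$. The truncation therefore does not affect the run, and we return to the infinite space.

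We claim that the final $\mathcal Y$ lies in the last member of a chain $\{0\}=\mathcal Z_0\subset\dots\subset\mathcal Z_{3N'}$, in which $\mathcal Z_{i+1}$ is spanned by $\mathcal Z_i$ and one vector of $S\mathcal Z_i+\mathcal B$. Suppose that before a call $\mathcal Y$ lies in a member $\mathcal Z$ that contains the even and odd parts of each of its vectors. Then $g'$ is the sum of a vector in $\mathcal Z$ and a vector $g''\in S\mathcal Z+\mathcal B$. We adjoin the even part of $g''$, then its odd part, and then $S_ig'$. The first two vectors lie in $S\mathcal Z+\mathcal B$. The third is $S$ applied to the even or odd part of $g'$, which by then belongs to the space. The new space contains the returned vector, and it again contains the even and odd parts of its vectors. This proves the claim.

Since $S^TS=I$ and $S^T\mathcal B=\{0\}$, induction gives $S^T\mathcal Z_{i+1}\subset\mathcal Z_i$ for all $i$.

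\emph{Step 4: a determinant bound.} Let $Y=\sqrt{t_0}\,[\,y_1\cdots y_k\,]$. Let $P_i$ be the orthogonal projector onto $\mathcal Z_i^\perp$, and set $W_i=Y^TP_iY$. Then $W_0=\mathrm{diag}(\bar\sigma_j^2)$, and $W_i-W_{i+1}$ is positive semidefinite of rank at most one. Step 3 gives $P_iS^T=P_iS^TP_{i+1}$. Hence $\frac14P_iY=P_iS^TP_{i+1}Y$, and so $W_{i+1}\succeq W_i/16$. Consequently $k-1$ eigenvalues of $W_i^{-1}W_{i+1}$ equal one, and the remaining one is at least $1/16$.

Let $\delta_j^2\in(0,\bar\sigma_j^2]$ be the diagonal entries of $W_{3N'}$. By Hadamard's inequality,
\[
  \sum_j\log\frac{\bar\sigma_j}{\delta_j}\le\frac12\log\frac{\det W_0}{\det W_{3N'}}\le3N'\log4\le5N' .
\]
On the other hand, $\sum_j\delta_j^2=\|P_{3N'}U^0\|^2\le\|U^0-\tilde U\|^2\le(2\varepsilon)^2$. Thus $\cH_{\bar\sigma}(2\varepsilon)\le5N'$.

Finally, let $(\bar\delta_j)$ attain $\cH_{\bar\sigma}(2\varepsilon)$. Multiply $\sigma_j$ by $\bar\delta_j/\bar\sigma_j$ for $j\le k$, and leave the other $\sigma_j$ unchanged. By (a) and Mirsky's inequality, the resulting sequence has Euclidean norm at most $2\varepsilon+\delta$. Hence $\cH(3\varepsilon)\le\cH_{\bar\sigma}(2\varepsilon)$.
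\end{proof}

This is a worst-case statement over the systems satisfying \eqref{eq:mono} with nearly prescribed singular values. A particular PDE may be easier. In the example $\kappa=1$, so the upper and lower bounds agree up to constant factors in the count and in the accuracy, and an additive constant.

\section{The FitzHugh--Nagumo System}
\label{sec:FHN}

Reaction-diffusion systems usually satisfy only a G{\aa}rding inequality,
\begin{equation}\label{eq:garding}
  (f_n(x)-f_n(y))^T(x-y)\ge\alpha\|x-y\|_K^2-\gamma\|x-y\|_M^2,\qquad\gamma\ge0 .
\end{equation}
The usual exponential change of variables reduces this case to the previous one.

\begin{proposition}\label{prop:garding}
Replace the first inequality of \eqref{eq:mono} by \eqref{eq:garding}, and assume $\gamma\tau_n\le1/2$ for all $n$. Let $t_{\mathrm f}=\sum_n\tau_n$. After a change of variables, the bounds on $\EE N$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:entropy} hold with $\beta+\gamma/\lambda_-$ in place of $\beta$. The bounds on $\EE\|U-\tilde U\|^2$ hold with the additional factor $\exp(4\gamma t_{\mathrm f})$. Polynomial structure is preserved.
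\end{proposition}

\begin{proof}
Let $\omega_n=\prod_{i\le n}(1-\gamma\tau_i)^{-1}$, so that $1\le\omega_n\le\exp(2\gamma t_{\mathrm f})$. The vectors $z_n/\omega_n$ solve \eqref{eq:BE} with the steps $\tau_n/(1-\gamma\tau_n)$ and the operators $x\mapsto\omega_n^{-1}f_n(\omega_nx)+\gamma Mx$. These operators satisfy \eqref{eq:mono} with the constants $\alpha$ and $\beta+\gamma/\lambda_-$, and they retain the form \eqref{eq:poly}.

The new data matrix is obtained by multiplying $u_n$ by $\omega_n^{-1}(1-\gamma\tau_n)^{-1/2}$, which lies between $\exp(-2\gamma t_{\mathrm f})$ and $1$. Therefore the singular values do not increase, and neither does $\Phi$. Undoing the scaling multiplies the error by at most $\exp(2\gamma t_{\mathrm f})$.
\end{proof}

The test problem in \cite{FS18} has the form
\[
  v_t=a_1v_{xx}+\varphi(v)-a_2w,\qquad w_t=a_3v-a_4w+a_5,\qquad 0<x<1,
\]
where $a_1>0$, $\varphi$ is a cubic polynomial, $v_x(t,0)$ is a given input, and $v_x(t,1)=0$. We discretize it with the standard piecewise linear Galerkin method on a uniform mesh and the backward Euler method. Let $M$ and $K$ be the Gram matrices of $L^2\times L^2$ and $H^1\times L^2$. Then we may take $\lambda_-=1$ and $\kappa=O(m^2)$. The matrices are banded, so solves and probes cost $O(m)$ operations.

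Suppose a bound $\|z_n\|_K\le\varrho$ is known for the snapshots. For $z=(v,w)$, we replace $\varphi(v)$ by $\varphi(\vartheta v)$, where $\vartheta=\min\{1,\varrho/\|z\|_K\}$. The snapshots still solve the modified equations, and these have polynomial structure of degree three. The projection onto a ball is nonexpansive, and $H^1(0,1)$ embeds in $L^\infty(0,1)$. The modified term is therefore Lipschitz from $H^1\times L^2$ to $L^2$. This gives the Lipschitz condition in \eqref{eq:mono}, and Young's inequality gives \eqref{eq:garding}. The constants depend on $\varrho$ and the coefficients, but not on the mesh or the boundary input.

Now let $\gamma\tau_n\le1/2$, $\rho\ge1+\cH(\varepsilon)$, and $\tol=\varepsilon/\sqrt\rho$, and keep $b$ fixed. Proposition~\ref{prop:garding}, Theorem~\ref{thm:work}, and Markov's inequality show that, with probability at least $3/4$, one sweep gives the SVD of a matrix within $O(\varepsilon)$ of $U$ in
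\[
  O\big(\rho^4\,(m+(s+\rho)\Lambda)\log m\big)
\]
operations, including the solves. The constants depend on $\varrho$ and the coefficients, and the error constant grows exponentially with $t_{\mathrm f}$. This is an asymptotic statement; we report no numerical experiments.

\section{Conclusion}

The algorithm analyzed in \cite{FS18} produces a POD and an error bound without storing the snapshots. We showed that, for strongly monotone Lipschitz parabolic problems discretized by the backward Euler method, the snapshots need not be computed either. One randomized sweep with a suitable tolerance reaches error $O(\varepsilon)$ with $O((1+\cH(\varepsilon))(1+\log\kappa))$ linear solves in expectation, and it provides a probabilistic two-sided error bound. The time grid enters the solve count only through the singular values of the data. For solver-based methods, the entropy term is necessary in the worst case. We do not know whether the factor $1+\log\kappa$ is necessary. The sharp dependence on $\beta/\alpha$ and the effect of round-off errors also remain open.

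\section{Appendix}

In this section we prove Proposition~\ref{prop:contr}. Let $A=\nu M^{-1}K$. This matrix is self-adjoint on $\R^m_K$, and its spectrum lies in $[\nu\lambda_-,\nu\lambda_+]$. We let $A$ act on each column of a matrix, so that $A$ commutes with $\partial$. We have
\[
  I-T_jM=(A-\mu_j)(A+\mu_j)^{-1},\qquad
  B_j=2\mu_j(A+\mu_j)^{-1}\prod_{i<j}\big[(A-\mu_i)(A+\mu_i)^{-1}\big]\,M^{-1}.
\]
For a rational function $\psi$, the matrix $\psi(A)M^{-1}=M^{-1/2}\psi(\nu M^{-1/2}KM^{-1/2})M^{-1/2}$ is symmetric. Hence $B_j$ is symmetric.

\begin{lemma}\label{lem:adi}
Let $\mathcal E_j=(A-\mu_j)(A+\mu_j)^{-1}(\partial-\mu_j)(\partial+\mu_j)^{-1}$ and $\mathcal E=\mathcal E_1\cdots\mathcal E_J$. Then for all $X$,
\[
  \|(\partial+A)^{-1}AX\|\le\|X\|,\qquad \|\mathcal EX\|\le\frac\chi2\|X\| .
\]
\end{lemma}

\begin{proof}
By expanding in $K$-orthonormal eigenvectors of $A$, we may assume that $A$ is a number $\lambda\in[\nu\lambda_-,\nu\lambda_+]$ and that $X$ is a scalar sequence $x$. With $y_n=x_n/\sqrt{\tau_n}$ and $y_0=0$,
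\[
  \langle\partial x,x\rangle=\sum_n(y_n-y_{n-1})y_n\ge\frac12\sum_n(y_n^2-y_{n-1}^2)\ge0 .
\]
For $\mu>0$ this implies $\|(\partial+\mu)x\|\ge\mu\|x\|$ and $\|(\partial+\mu)x\|\ge\|(\partial-\mu)x\|$. The first inequality, with $\mu=\lambda$, proves the first claim. The second shows that $\mathcal E_j$ has norm at most $|\lambda-\mu_j|/(\lambda+\mu_j)\le1$. At least $\log_3(2/\chi)$ of the shifts satisfy $\mu_j/2\le\lambda\le2\mu_j$, and for these the ratio is at most $1/3$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:contr}]
Define $\cR_0(X)=(\partial+A)^{-1}M^{-1}D_1$, with $D_1$ as in \eqref{eq:filters}. Then
\[
  X+\cR_0(X)=(\partial+A)^{-1}A\,\big(X-\nu^{-1}K^{-1}F(X)\big).
\]
By \eqref{eq:mono}, the map $X\mapsto X-\nu^{-1}K^{-1}F(X)$ has Lipschitz constant at most
\[
  (1-2\alpha/\nu+\beta^2/\nu^2)^{1/2}=(1-4\chi)^{1/2}\le1-2\chi .
\]
By Lemma~\ref{lem:adi}, the same bound holds for $X\mapsto X+\cR_0(X)$. In particular, $\cR_0$ has Lipschitz constant at most $2$.

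The identity $(A+\mu)(\partial+\mu)-(A-\mu)(\partial-\mu)=2\mu(\partial+A)$ gives
\[
  B_jY_j=(I-\mathcal E_j)\,\mathcal E_1\cdots\mathcal E_{j-1}\,\cR_0(X).
\]
Summing over $j$ yields $\cR=(I-\mathcal E)\cR_0$. Hence $X\mapsto X+\cR(X)$ has Lipschitz constant at most $1-2\chi+2\cdot\chi/2=1-\chi$. The statement for the first $n$ columns is the same result for the problem with $n$ time steps.
\end{proof}

\end{document}
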